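\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}

\title{On the Possible Global Minimizers of a Sum of Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that each term of a sum of functions is known only through one global minimizer and bounds $\mu_i\le L_i$ on its curvature. Zamani, Glineur and Hendrickx determined the possible minimizers of the sum when all terms are smooth and convex. We remove the convexity assumption and determine exactly the possible global minimizers for arbitrary real $\mu_i$.

When $\sum_i\mu_i\ge0$, the answer is a single explicit inequality. This threshold is sharp, and without it membership is coNP-hard. We also obtain explicit tests for sums with one term that is neither smooth nor convex.

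Finally, for summand minimizers in the unit ball, we give tight bounds on the norm of the minimizer of the sum. For large condition numbers, losing convexity doubles the worst case.
\end{abstract}

\section{Introduction}

We are interested in the global solutions of
\begin{equation}\label{P}
\min_{x\in\R^n}\ F(x):=\sum_{i\in[m]}f_i(x),
\end{equation}
where the functions $f_i$ need not be convex. Such problems arise in distributed optimization, where the local objectives may be nonconvex even if their sum is convex \cite{GV}. Suppose that agent $i$ discloses only an interval $[\mu_i,L_i]$ containing the curvature of $f_i$, and a global minimizer $x_i^\star$ of $f_i$. We ask which points can then solve \eqref{P}.

Kuwaranancharoen and Sundaram \cite{KS18,KS23} investigated this question for two strongly convex summands with bounded gradients. Zamani, Glineur and Hendrickx \cite{ZGH} approached it through interpolation conditions and obtained what is, to our knowledge, the best result to date. For $0\le\mu_i<L_i<\infty$, they show \cite[Theorem 4.1]{ZGH} that $x^\star$ can solve \eqref{P} exactly when
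\begin{equation}\label{old}
\Big\|\sum_{i\in[m]}(L_i+\mu_i)(x^\star-x_i^\star)\Big\|\le\sum_{i\in[m]}(L_i-\mu_i)\|x^\star-x_i^\star\|.
\end{equation}
They also allow one convex summand to be nonsmooth.

Hendrickx and Rabbat \cite{HR} assumed only that every $x_i^\star$ is in the unit ball. For summands with common parameters $0<\mu<L$ and $\kappa=L/\mu$, they proved $\|x^\star\|\le1+\sqrt\kappa$. This was sharpened to $\frac12(\sqrt\kappa+1/\sqrt\kappa)$ in \cite[Theorem 5.1]{ZGH}.

The proof of \eqref{old} uses convexity twice: it replaces global optimality by stationarity for each $x_i^\star$, and again for $x^\star$. Both steps fail when negative curvature is allowed, and so does \eqref{old}. In particular, the optimality of $x^\star$ now couples the values of all the summands on the whole space. We deal with this in Section~\ref{S2} by replacing each summand with an explicit pointwise largest interpolant.

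Section~\ref{S3} contains our main result, Theorem~\ref{main}, which characterizes the possible global minimizers for all real $\mu_i$. If $\sum_i\mu_i\ge0$, it reduces to \eqref{old} with each negative $\mu_i$ replaced by $\mu_iL_i/(2L_i-\mu_i)$. We determine all the parameters for which this formula is valid, and prove that the general problem is coNP-hard. Section~\ref{S4} allows one nonsmooth and nonconvex summand. Section~\ref{S5} extends the bound for the unit ball to unequal and negative curvature parameters.

\section{Preliminaries and Extremal Interpolation}\label{S2}

\subsection{Notation and Function Classes}

The space $\R^n$ carries its usual inner product and norm. We write $[m]=\{1,\dots,m\}$ and $a_+=\max(a,0)$.

For $0<L<\infty$ and $-\infty<\mu\le L$, let $\F_{\mu,L}$ be the class of functions $f:\R^n\to\R$ such that $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are both convex. These functions are differentiable, and $\F_{-L,L}$ consists of all functions with an $L$-Lipschitz gradient. The case $\mu=L$ describes a quadratic with known Hessian. The class $\F_{\mu,\infty}$ consists of the proper lower semicontinuous $f:\R^n\to(-\infty,\infty]$ for which $f-\frac\mu2\|\cdot\|^2$ is convex. Following \cite{ZGH}, we write $\M_{\mu,L}(a)$ for the members of $\F_{\mu,L}$ having $a$ as a \emph{global} minimizer.

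With a pair $(\mu,L)$, $L<\infty$, we associate the constants
\begin{equation}\label{const}
\gamma=L-\mu,\qquad c=1+\frac{(-\mu)_+}{2L},\qquad
\nu=L-\frac\gamma c=\begin{cases}\mu,&\mu\ge0,\\[2pt] \dfrac{\mu L}{2L-\mu},&\mu<0,\end{cases}
\end{equation}
and
\[
\alpha=\frac{L+\nu}2>0,\qquad\beta=\frac{L-\nu}2=\frac\gamma{2c}\ge0.
\]
An index $i$ refers to the pair $(\mu_i,L_i)$.

We call $f_i$ \emph{admissible} if $f_i\in\M_{\mu_i,L_i}(x_i^\star)$. A point $x^\star$ is a \emph{potential minimizer} if it globally minimizes $\sum_if_i$ for some admissible $f_1,\dots,f_m$. Throughout, $d_i=x^\star-x_i^\star$ and $\Lambda=\sum_iL_i$.

\subsection{Interpolation Results}

We need only the necessity part of the smooth convex interpolation theorem.

\begin{theorem}[see {\cite[Theorem 4]{THG}}]
Every $\phi\in\F_{0,1}$ satisfies, for all $y,y'\in\R^n$,
\begin{equation}\label{int}
\phi(y)\ge\phi(y')+\langle\nabla\phi(y'),y-y'\rangle+\tfrac12\|\nabla\phi(y)-\nabla\phi(y')\|^2.
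\end{equation}
\end{theorem}

The next lemma shows that, among the functions in $\M_{\mu,L}(a)$ with a given gradient at $x$, a single one maximizes $f(y)-f(x)$ for all $y$ at once. This function is a two-point instance of the largest extension of Azagra, Le Gruyer and Mudarra \cite{ALM}. Interpolation with a prescribed minimum value is due to Drori \cite{D}, Drori and Shamir \cite{DS}, and Rotaru, Glineur and Patrinos \cite[Theorem 3.1]{RGP}. We need an explicit version in which the function values have been eliminated, so we give a direct proof.

\begin{lemma}\label{ext}
Let $L<\infty$, let $a,x\in\R^n$ and put $d=x-a$. For $v\in\R^n$, define $s(v)=\langle v,d\rangle-c\|v\|^2$ and
\begin{equation}\label{U}
U_v(z)=\langle Ld-\gamma v,z\rangle+\tfrac L2\|z\|^2+\gamma\min_{t\in[0,1]}\Big\{t\big(\langle v,z\rangle+s(v)\big)+\tfrac{t^2}2\|v\|^2\Big\}.
\end{equation}
\begin{enumerate}
\item[(i)] For every $f\in\M_{\mu,L}(a)$ there is a vector $v$ such that $s(v)\ge0$, $\nabla f(x)=Ld-\gamma v$, and $f(x+z)-f(x)\le U_v(z)$ for all $z$.
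\item[(ii)] If $s(v)\ge0$, then $y\mapsto U_v(y-x)$ belongs to $\M_{\mu,L}(a)$. At $x$ it has value $0$ and gradient $Ld-\gamma v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $a=0$ and $f(0)=0$, so that $x=d$. If $\gamma=0$, then $f=\frac L2\|\cdot\|^2$ and $v=0$ works. Otherwise, $\phi=(\frac L2\|\cdot\|^2-f)/\gamma$ belongs to $\F_{0,1}$, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Set
\[
v=\nabla\phi(d),\qquad\sigma=\phi(d)-\tfrac12\|v\|^2,\qquad g=\nabla f(d)=Ld-\gamma v.
\]
Inequality \eqref{int} for the pairs $(d,0)$ and $(0,d)$ gives $0\le\sigma\le\langle v,d\rangle-\|v\|^2$. Since $f\ge0$ everywhere, we also have
\[
0\le f(d-g/L)\le f(d)-\tfrac1{2L}\|g\|^2=\gamma\Big(\langle v,d\rangle-\big(1-\tfrac\mu{2L}\big)\|v\|^2-\sigma\Big).
\]
Together these bounds say that $0\le\sigma\le s(v)$.

Fix $z$ and $t\in[0,1]$, and let $w=\nabla\phi(d+z)$. Add \eqref{int} for the pairs $(d+z,0)$ and $(d+z,d)$, with weights $t$ and $1-t$. As $t\|w\|^2+(1-t)\|w-v\|^2\ge t(1-t)\|v\|^2$, we obtain
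\[
\phi(d+z)\ge(1-t)\big(\phi(d)+\langle v,z\rangle\big)+\tfrac{t(1-t)}2\|v\|^2,
\]
that is,
\[
\phi(d+z)-\phi(d)-\langle v,z\rangle\ge-t\big(\langle v,z\rangle+\sigma\big)-\tfrac{t^2}2\|v\|^2.
\]
Substitute this into $f=\frac L2\|\cdot\|^2-\gamma\phi$, use $\sigma\le s(v)$, and minimize over $t$. This gives (i).

(ii) The case $v=0$ is immediate, so let $v\ne0$. Denote the minimum in \eqref{U} by $-\psi(z)$. It is attained at the projection $t(z)$ of $-(\langle v,z\rangle+s(v))/\|v\|^2$ onto $[0,1]$. The function $\psi$ is a maximum of affine functions, and its gradient $-t(z)v$ is $1$-Lipschitz. Hence $\psi\in\F_{0,1}$ and $U_v\in\F_{\mu,L}$, with
\begin{equation}\label{gradU}
\nabla U_v(z)=L(d+z)-\gamma(1-t(z))v.
\end{equation}
Since $s(v)\ge0$, we have $t(0)=0$, which gives the stated value and gradient.

To locate the global minimum, we minimize in \eqref{U} over $z$ first, with $t$ fixed. The minimizer is $z=-d+\gamma(1-t)v/L$ and the value is
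\[
\omega(t)=-\tfrac1{2L}\|Ld-\gamma(1-t)v\|^2+\gamma\Big(ts(v)+\tfrac{t^2}2\|v\|^2\Big).
\]
Expanding, we find for $r\in[0,1]$ that
\[
\omega(1-r)-\omega(1)=\frac{\gamma\|v\|^2}{2L}\big((-\mu)_+r+\mu r^2\big)\ge0.
\]
Thus $U_v$ is minimized at $z=-d$, which corresponds to $y=a$.
\end{proof}

For $\mu\ge0$, the following consequence is \cite[Lemma 2.2]{ZGH}.

\begin{corollary}\label{ball}
For $L<\infty$ and $d=x-a$, the set $\{\nabla f(x):f\in\M_{\mu,L}(a)\}$ is the closed ball with center $\alpha d$ and radius $\beta\|d\|$.
\end{corollary}

\begin{proof}
Completing the square shows that
\begin{equation}\label{vball}
s(v)\ge0\iff\Big\|v-\frac d{2c}\Big\|\le\frac{\|d\|}{2c}.
\end{equation}
Since $Ld-\gamma v=\alpha d-\gamma(v-\frac d{2c})$, the claim follows from Lemma~\ref{ext}.
\end{proof}

\section{Minimizers of a sum of $m$ smooth functions}\label{S3}

In this section all $L_i$ are finite, and the $\mu_i$ may have any sign. We write $s_i(v)=\langle v,d_i\rangle-c_i\|v\|^2$.

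\begin{theorem}\label{main}
Let $0<L_i<\infty$, $-\infty<\mu_i\le L_i$ and $x_i^\star\in\R^n$ for $i\in[m]$.
\begin{enumerate}
\item[(i)] A point $x^\star$ is a potential minimizer if and only if there are $v_1,\dots,v_m\in\R^n$ such that
\begin{equation}\label{first}
\sum_i\gamma_iv_i=\sum_iL_id_i,\qquad s_i(v_i)\ge0\quad(i\in[m]),
\end{equation}
and
\begin{equation}\label{global}
\Big\|\sum_i\gamma_it_iv_i\Big\|^2\le\Lambda\sum_i\gamma_i\big(2t_is_i(v_i)+t_i^2\|v_i\|^2\big)\qquad\text{for all }t\in[0,1]^m.
\end{equation}
\item[(ii)] Every potential minimizer satisfies
\begin{equation}\label{new}
\Big\|\sum_i(L_i+\nu_i)(x^\star-x_i^\star)\Big\|\le\sum_i(L_i-\nu_i)\|x^\star-x_i^\star\|.
\end{equation}
If $\sum_i\mu_i\ge0$, then conversely every solution of \eqref{new} is a potential minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $U_i$ be the function \eqref{U} built from $\mu_i,L_i,d_i$ and $v_i$. Suppose that $x^\star$ minimizes an admissible sum $F$, and choose the $v_i$ by Lemma~\ref{ext}(i). Then \eqref{first} holds because $\nabla F(x^\star)=0$, and
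\[
\sum_iU_i(z)\ge F(x^\star+z)-F(x^\star)\ge0\qquad\text{for all }z.
\]
Conversely, suppose that \eqref{first} holds and $\sum_iU_i\ge0$. By Lemma~\ref{ext}(ii), the functions $f_i=U_i(\cdot-x^\star)$ are admissible and vanish at $x^\star$, so $x^\star$ minimizes their sum.

It remains to show that, under \eqref{first}, the condition $\sum_iU_i\ge0$ is equivalent to \eqref{global}. The vectors $L_id_i-\gamma_iv_i$ sum to zero, so
\[
\sum_iU_i(z)=\min_{t\in[0,1]^m}\Big\{\tfrac\Lambda2\|z\|^2+\Big\langle\sum_i\gamma_it_iv_i,z\Big\rangle+\sum_i\gamma_i\Big(t_is_i(v_i)+\tfrac{t_i^2}2\|v_i\|^2\Big)\Big\}.
\]
For fixed $t$, the minimum over $z$ of the first two terms is $-\frac1{2\Lambda}\|\sum_i\gamma_it_iv_i\|^2$. This gives the equivalence.

(ii) By the proof of Corollary~\ref{ball}, system \eqref{first} is solvable exactly when $0$ lies in the Minkowski sum of the balls with centers $\alpha_id_i$ and radii $\beta_i\|d_i\|$. This sum is the ball with center $\sum_i\alpha_id_i$ and radius $\sum_i\beta_i\|d_i\|$. Hence \eqref{first} is solvable if and only if \eqref{new} holds.

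If $\sum_i\mu_i\ge0$, then $\sum_i\gamma_i\le\Lambda$, and the Cauchy--Schwarz inequality gives
\[
\Big\|\sum_i\gamma_it_iv_i\Big\|^2\le\Big(\sum_i\gamma_i\Big)\sum_i\gamma_it_i^2\|v_i\|^2\le\Lambda\sum_i\gamma_it_i^2\|v_i\|^2.
\]
So \eqref{global} follows from \eqref{first}.
\end{proof}

When all $\mu_i\ge0$, inequality \eqref{new} is \eqref{old}, and we recover \cite[Theorem 4.1]{ZGH}. In general, \eqref{first}--\eqref{global} is a convex system in the $v_i$, because $t_i^2\le2c_it_i$ makes the right-hand side of \eqref{global} concave. Each of its solutions yields explicit piecewise quadratic summands.

As an example, take $n=1$, $x_1^\star=0$, $x_2^\star=1$, $\mu_1=1$, $L_1\ge1$ and $L_2=1$. For $\mu_2=0$, the potential minimizers form the interval $[0,\frac12]$. For $\mu_2=-1$, we have $\nu_2=-\frac13$ and they form $[-\frac12,\frac12]$. Inserting $\mu_2=-1$ into \eqref{old} would instead give the half-line $(-\infty,\frac12]$.

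\medskip
We next ask how far the closed form \eqref{new} extends. The following lemma makes Theorem~\ref{main} explicit at the points where \eqref{new} is an equality.

\begin{lemma}\label{pin}
Suppose that $\sum_i(\alpha_id_i-\beta_i\|d_i\|u)=0$ for a unit vector $u$, and put $w_i=d_i+\|d_i\|u$. Then $x^\star$ is a potential minimizer if and only if
\begin{equation}\label{copos}
\Big\|\sum_i\gamma_it_iw_i\Big\|^2\le\Lambda\sum_i\gamma_it_i^2\|w_i\|^2\qquad\text{for all }t\in[0,\infty)^m.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{vball}, the vector $\bar v_i=w_i/(2c_i)$ is the unique maximizer of $\langle\cdot,u\rangle$ on $\{s_i\ge0\}$, and $s_i(\bar v_i)=0$. The hypothesis gives
\[
\sum_i\gamma_i\bar v_i=\sum_i\beta_iw_i=\sum_i(\beta_i+\alpha_i)d_i=\sum_iL_id_i,
\]
so the $\bar v_i$ solve \eqref{first}. For any other solution, $\sum_i\gamma_i\langle\bar v_i-v_i,u\rangle=0$ is a sum of nonnegative terms. Hence $v_i=\bar v_i$ whenever $\gamma_i>0$. Condition \eqref{global} is then homogeneous in $t$, and rescaling each $t_i$ turns it into \eqref{copos}.
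\end{proof}

\begin{proposition}\label{sharp}
Fix $n$ and the parameters $\mu_i,L_i$. Inequality \eqref{new} describes the potential minimizers for every choice of $x_1^\star,\dots,x_m^\star$ if and only if $\sum_i\mu_i\ge0$ or $\max_i\mu_i\le0$. In the latter case, every point is a potential minimizer.
\end{proposition}

\begin{proof}
The case $\sum_i\mu_i\ge0$ is Theorem~\ref{main}(ii). If all $\mu_i\le0$, the zero functions are admissible. Every point is then a potential minimizer, and therefore satisfies \eqref{new}.

Now let $\sum_i\mu_i<0<\max_i\mu_i$. Since $\nu_i$ has the sign of $\mu_i$, there are numbers $r_i>0$ with $\sum_i\nu_ir_i=0$. Take a unit vector $u$, and set $x^\star=0$ and $x_i^\star=-r_iu$. As $\alpha_i-\beta_i=\nu_i$, the hypothesis of Lemma~\ref{pin} holds, and \eqref{new} is an equality. Here $w_i=2r_iu$. For $t_i=1/(2r_i)$, condition \eqref{copos} reads $(\sum_i\gamma_i)^2\le\Lambda\sum_i\gamma_i$. This is false, since $\sum_i\gamma_i>\Lambda$.
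\end{proof}

One could still hope to replace \eqref{first}--\eqref{global} by some other simple formula. Unless $\mathrm P=\mathrm{NP}$, no formula that can be evaluated in polynomial time covers all parameters. We use the hardness of copositivity, first shown by Murty and Kabadi \cite{MK}, in the form provided by the Motzkin--Straus theorem \cite{MS}. That theorem states that, for a graph with adjacency matrix $A$, the minimum of $t^\top(I+A)t$ over the unit simplex is the reciprocal of the stability number.

\begin{theorem}\label{hard}
Deciding from rational data whether $x^\star$ is a potential minimizer is coNP-hard, even when $L_i=1$ for all $i$.
\end{theorem}

\begin{proof}
Take a graph on $[N]$ with adjacency matrix $A$, and an integer $k\in[N]$. Deciding whether its stability number is at most $k$ is coNP-complete.

We build vectors $b_1,\dots,b_N$ with entries in $\{0,\pm1\}$. All have first coordinate $1$. Each edge $\{i,j\}$ with $i<j$ receives $k$ new coordinates, in which $b_i$ equals $1$ and $b_j$ equals $-1$. Each vertex $i$ receives $k(N-\deg i)$ new coordinates, in which $b_i$ equals $1$. All other entries are zero. The Gram matrix of these vectors is
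\[
G=J+kNI-kA,
\]
where $J$ is the all-ones matrix.

Let $u$ be the first coordinate vector, $m=N+1$, $x^\star=0$, and $L_i=1$ for all $i$. We specify the points $x_i^\star$ through $d_i=-x_i^\star$. For $i\in[N]$, set
\[
\mu_i=1-\frac{1+kN}k,\qquad d_i=\frac{2b_i}{1+kN}-u.
\]
Since $\|b_i\|^2=1+kN$ and $\langle b_i,u\rangle=1$, we have $\|d_i\|=1$ and $w_i=2b_i/(1+kN)$. For the last summand, set $\mu_m=1$ and $d_m=-\sum_{i\in[N]}(\alpha_id_i-\beta_iu)$. These data are rational and computable in polynomial time.

Because $\alpha_m=1$ and $\beta_m=\gamma_m=0$, Lemma~\ref{pin} applies. With $\Lambda=N+1$ and $\gamma_i=(1+kN)/k$ for $i\in[N]$, condition \eqref{copos} becomes $t^\top Gt\le k(N+1)\|t\|^2$. Equivalently,
\[
\Big(\sum_{i\in[N]}t_i\Big)^2\le k\,t^\top(I+A)t\qquad\text{for all }t\in[0,\infty)^N.
\]
By the Motzkin--Straus theorem, this holds exactly when the stability number is at most $k$.
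\end{proof}

\section{Minimizers when one summand is not smooth}\label{S4}

We now take $L_m=\infty$ and $\mu_m\in\R$, keeping $L_i<\infty$ for $i<m$. A typical instance is a sum of smooth losses and a weakly convex regularizer. We set $\nu_m=\frac12(\mu_m+(\mu_m)_+)$, which is the limit of \eqref{const} as $L_m\to\infty$, and
\[
\rho(\tau)=\big(\nu_m\tau-\tfrac{\mu_m}2\tau^2\big)\|d_m\|^2.
\]
The first step reduces the problem to the segment from $x^\star$ to $x_m^\star$.

\begin{lemma}\label{seg}
Let $f_1,\dots,f_{m-1}$ be admissible. There is an admissible $f_m$ for which $x^\star$ minimizes $\sum_if_i$ if and only if
\begin{equation}\label{E}
E(\tau):=\sum_{i<m}\big(f_i(x^\star-\tau d_m)-f_i(x^\star)\big)-\rho(\tau)\ge0\qquad\text{for all }\tau\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Suppose that such an $f_m$ exists. Then $f_m(x^\star)$ is finite, and $f_m(x^\star)-f_m(x_m^\star)\ge\frac12(\mu_m)_+\|d_m\|^2$. Convexity of $f_m-\frac{\mu_m}2\|\cdot\|^2$ gives
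\[
f_m(x^\star-\tau d_m)-f_m(x^\star)\le-\tau\big(f_m(x^\star)-f_m(x_m^\star)\big)-\tfrac{\mu_m}2\tau(1-\tau)\|d_m\|^2\le-\rho(\tau).
\]
The optimality of $x^\star$ now implies \eqref{E}.

Conversely, define $f_m(x^\star-\tau d_m)=-\rho(\tau)$ for $\tau\in[0,1]$, and $f_m=\infty$ off this segment. The function $f_m-\frac{\mu_m}2\|\cdot\|^2$ is affine on the segment, and $\rho$ attains its maximum over $[0,1]$ at $\tau=1$. Hence $f_m$ is admissible, and \eqref{E} says that $x^\star$ minimizes the sum.
\end{proof}

We also need to bound the increase of a smooth convex summand between two points. For $p,q\in\R^n$, let
\[
\delta(p,q)=\begin{cases}\|p\|^2,&\langle p,q\rangle\le0,\\[2pt] \frac12\big(\|p\|^2-\|q\|^2+\|p-q\|\,\|p+q\|\big),&\langle p,q\rangle>0.\end{cases}
\]

\begin{lemma}\label{incr}
We have
\begin{equation}\label{delta}
\delta(p,q)=\max_{\|u\|\le1}\big(\langle u,p\rangle_+^2-\langle u,q\rangle_+^2\big),
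\end{equation}
and some maximizer satisfies $\langle u,p-q\rangle\ge0$. Moreover, if $0\le\mu\le L<\infty$ and $f\in\M_{\mu,L}(a)$, then
\begin{equation}\label{increase}
f(a+q)-f(a+p)\le\tfrac L2\big(\|q\|^2-\|p\|^2\big)+\tfrac\gamma2\delta(p,q).
\end{equation}
\end{lemma}

\begin{proof}
If $\langle p,q\rangle\le0$, then \eqref{delta} is clear: take $u=p/\|p\|$, or $u=0$ if $p=0$. Let $\langle p,q\rangle>0$. Then $\delta(p,q)$ is the maximum over the unit ball of the quadratic form
\[
\langle u,p-q\rangle\langle u,p+q\rangle=\langle u,p\rangle^2-\langle u,q\rangle^2.
\]
A maximizer of this form can be chosen with $\langle u,p\rangle\ge0$, so the right-hand side of \eqref{delta} is at least $\delta(p,q)$. For the reverse inequality, it suffices to consider $\langle u,p\rangle>0$. If $\langle u,q\rangle<0$, projecting $u$ onto $q^\perp$ increases $\langle u,p\rangle$ and keeps $\langle u,q\rangle_+=0$. We may thus also assume $\langle u,q\rangle\ge0$, and then the objective in \eqref{delta} equals the quadratic form. This proves \eqref{delta}. If $\delta(p,q)>0$, every maximizer has $\langle u,p\rangle>\langle u,q\rangle$. Otherwise $u=0$ is a maximizer.

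For \eqref{increase}, apply Lemma~\ref{ext}(i) with $d=p$ and $z=q-p$, noting that $c=1$. The case $v=0$ is immediate. Otherwise, with $u=v/\|v\|$, formula \eqref{gradU} reads
\[
\nabla U_v(z)=L(p+z)-\gamma\min\big(\langle u,p+z\rangle_+,\|v\|\big)\,u.
\]
Therefore
\[
U_v(q-p)=\tfrac L2\big(\|q\|^2-\|p\|^2\big)+\gamma\int_{\langle u,q\rangle}^{\langle u,p\rangle}\min(\xi_+,\|v\|)\,d\xi.
\]
The integral is nonpositive if $\langle u,p\rangle\le\langle u,q\rangle$, and at most $\frac12(\langle u,p\rangle_+^2-\langle u,q\rangle_+^2)$ otherwise. In both cases it is at most $\frac12\delta(p,q)$.
\end{proof}

Part (i) of the next theorem extends \cite[Corollary 4.2]{ZGH}. Part (ii) puts no restriction on the negative curvature of $f_m$, so the sum may be nonconvex.

\begin{theorem}\label{nonsmooth}
Let $L_i<\infty$ for $i<m$, and $L_m=\infty$.
\begin{enumerate}
\item[(i)] If $\sum_i\mu_i\ge0$, then $x^\star$ is a potential minimizer if and only if
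\[
\nu_m\|d_m\|^2+\sum_{i<m}\alpha_i\langle d_i,d_m\rangle\le\sum_{i<m}\beta_i\|d_i\|\,\|d_m\|.
\]
\item[(ii)] If $\mu_i\ge0$ for $i<m$ and $\mu_m\in\R$ is arbitrary, then $x^\star$ is a potential minimizer if and only if, for all $\tau\in(0,1]$,
\begin{equation}\label{line}
\frac1{2\tau}\sum_{i<m}\Big(L_i\big(\|d_i-\tau d_m\|^2-\|d_i\|^2\big)+\gamma_i\,\delta(d_i,d_i-\tau d_m)\Big)-\frac{\rho(\tau)}\tau\ge0.
\end{equation}
The left-hand side of \eqref{line} is a convex function of $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The function $E$ in \eqref{E} is convex and $E(0)=0$. Hence \eqref{E} is equivalent to
\[
E'(0)=-\sum_{i<m}\langle\nabla f_i(x^\star),d_m\rangle-\nu_m\|d_m\|^2\ge0.
\]
Maximizing this expression over the balls of Corollary~\ref{ball} gives the stated condition.

(ii) Necessity follows from Lemma~\ref{seg} and \eqref{increase}. For sufficiency, we must find one family of summands that works for all $\tau$ simultaneously. Let $T$ be the compact set of tuples $\mathbf u=(u_i)_{i<m}$ with $\|u_i\|\le1$ and $\langle u_i,d_m\rangle\ge0$. For $\mathbf u\in T$, put
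\[
f_i^{\mathbf u}(y)=\tfrac{L_i}2\|y-x_i^\star\|^2-\tfrac{\gamma_i}2\langle u_i,y-x_i^\star\rangle_+^2.
\]
These functions are admissible, since $0\le\gamma_i\le L_i$. Let $E_{\mathbf u}$ be the corresponding function in \eqref{E}. Its derivative is an affine function of $\tau$ plus
\[
\sum_{i<m}\gamma_i\langle u_i,d_m\rangle\,\langle u_i,d_i-\tau d_m\rangle_+,
\]
so $E'_{\mathbf u}$ is convex. It follows that
\[
P(\mathbf u,\tau)=\int_0^1E'_{\mathbf u}(\theta\tau)\,d\theta
\]
is continuous on $T\times[0,1]$ and convex in $\tau$. Also, $E_{\mathbf u}(\tau)=\tau P(\mathbf u,\tau)$.

By Lemma~\ref{incr}, the left-hand side of \eqref{line} equals $\max_{\mathbf u\in T}P(\mathbf u,\tau)$, which proves its convexity. If \eqref{line} holds, this maximum is nonnegative on $(0,1]$, and at $0$ by continuity.

The minimax theorem \cite{Sion} allows maximum and minimum to be exchanged for a separately continuous concave--convex function on a product of compact convex sets. We apply it to the probability measures $\pi$ on $T$, with the weak$^*$ topology, and obtain
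\[
\max_\pi\min_{\tau\in[0,1]}\int P(\mathbf u,\tau)\,d\pi(\mathbf u)=\min_{\tau\in[0,1]}\max_{\mathbf u\in T}P(\mathbf u,\tau)\ge0.
\]
For an optimal $\pi$, the averages $f_i=\int f_i^{\mathbf u}\,d\pi(\mathbf u)$ are admissible and satisfy \eqref{E}. Lemma~\ref{seg} completes the proof.
\end{proof}

\section{Bounds for summand minimizers in the unit ball}\label{S5}

In this section all $L_i$ are finite, and we know only that $\|x_i^\star\|\le1$. We start with strongly convex sums. For $R\ge1$, define
\[
h(R)=\sum_i\ \min_{|r-R|\le1}\big\{\alpha_i(R^2+r^2-1)-2\beta_iRr\big\}.
\]
Let $H_i=L_i\nu_i/\alpha_i$. This number equals $2\mu_iL_i/(L_i+\mu_i)$ if $\mu_i\ge0$, and $\mu_i$ otherwise. In particular, $H_i\ge\mu_i$.

\begin{theorem}\label{radius}
Suppose that $\sum_i\mu_i>0$. Then $h$ has a largest zero $R^\star\ge1$, and every potential minimizer satisfies
\begin{equation}\label{hetero}
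\|x^\star\|\le R^\star\le\sqrt{\frac{\sum_i\alpha_i}{\sum_iH_i}}.
\end{equation}
If $n\ge2$ and the summands can be grouped in pairs with equal parameters, then $\|x^\star\|=R^\star$ is attained for some points $x_i^\star$ in the unit ball.
\end{theorem}

\begin{proof}
The function $h$ is continuous, and the choice $r=0$ shows that $h(1)\le0$. Minimizing over all real $r$ and using $\alpha_i^2-\beta_i^2=L_i\nu_i$, we get
\[
h(R)\ge R^2\sum_iH_i-\sum_i\alpha_i.
\]
Hence $R^\star$ exists, it satisfies the second inequality in \eqref{hetero}, and $h>0$ on $(R^\star,\infty)$.

Let $x^\star$ minimize an admissible sum, with $R=\|x^\star\|\ge1$. Put $r_i=\|d_i\|$. Then $|r_i-R|\le1$ and $2\langle d_i,x^\star\rangle=R^2+r_i^2-\|x_i^\star\|^2$. By Corollary~\ref{ball},
\[
0=2\sum_i\langle\nabla f_i(x^\star),x^\star\rangle\ge\sum_i\big(2\alpha_i\langle d_i,x^\star\rangle-2\beta_iRr_i\big)\ge h(R).
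\]
Thus $R\le R^\star$.

For the last claim, let $x^\star=R^\star e$ with $\|e\|=1$, and let $r_i$ attain the $i$th minimum in $h(R^\star)$. Choose $x_i^\star$ on the unit sphere at distance $r_i$ from $x^\star$, with the two points of each pair symmetric about the line $\R e$. Then $q=\sum_i(\alpha_id_i-\beta_ir_ie)$ is a multiple of $e$, and $2\langle q,x^\star\rangle=h(R^\star)=0$. Hence $q=0$, so \eqref{new} holds and Theorem~\ref{main}(ii) applies.
\end{proof}

For common parameters, the last expression in \eqref{hetero} equals $\frac12(\sqrt\kappa+1/\sqrt\kappa)$, the bound of \cite[Theorem 5.1]{ZGH}. Unlike that bound, \eqref{hetero} remains finite when several summands are merely convex, or nonconvex.

Our final theorem needs only one positive $\mu_i$, and measures the cost of giving up convexity.

\begin{theorem}\label{double}
Suppose that $M=\sum_i(\mu_i)_+>0$, and let $K=\Lambda/M$.
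\begin{enumerate}
\item[(i)] If all $\mu_i\ge0$, every potential minimizer satisfies $\|x^\star\|\le\frac12(1+\sqrt K)$.
\item[(ii)] For arbitrary $\mu_i$, every potential minimizer satisfies $\|x^\star\|\le1+\sqrt{K-1}$.
\end{enumerate}
For every $K\ge2$, each bound is attained by an instance with $n=2$, $m=3$ and $\mu_i\ge-L_i$.
\end{theorem}

\begin{proof}
(i) Here $\alpha_i=\mu_i+\beta_i$. For $r\ge R-1\ge0$, the $i$th expression in $h$ is
\[
\mu_i(R^2+r^2-1)+\beta_i\big((R-r)^2-1\big)\ge2\mu_iR(R-1)-\beta_i.
\]
Since $\sum_i\beta_i=(\Lambda-M)/2$, the equation $h(R^\star)=0$ implies $R^\star(R^\star-1)\le(K-1)/4$. Theorem~\ref{radius} gives the bound.

(ii) We refine the comparison of $F(x^\star)$ with $F(0)$ used in \cite{HR}. Normalize $f_i(x_i^\star)=0$, so that
\[
\tfrac12(\mu_i)_+\|y-x_i^\star\|^2\le f_i(y)\le\tfrac12L_i\|y-x_i^\star\|^2\qquad\text{for all }y.
\]
We may assume that $x^\star=(1+D)e$ with $\|e\|=1$ and $D>0$. The point $y=x^\star+e/D$ is at distance at least $D+1/D$ from every $x_i^\star$. As $\nabla F(x^\star)=0$ and $F(x^\star)\le F(0)\le\Lambda/2$, we have
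\[
\frac M2\Big(D+\frac1D\Big)^2\le F(y)\le F(x^\star)+\frac\Lambda{2D^2}\le\frac\Lambda2\Big(1+\frac1{D^2}\Big).
\]
This simplifies to $1+D^2\le K$.

It remains to give the two instances. In both, $\mu_1=L_1=1$, $x_1^\star=(1,0)$ and $L_2=L_3=(K-1)/2$, so that $\Lambda=K$.

For (i), let $\mu_2=\mu_3=0$, $R=\frac12(1+\sqrt K)$ and $x^\star=(R,0)$. Let $x_2^\star,x_3^\star$ be the two unit vectors with first coordinate $1/(2R)$. Then $\|d_2\|=\|d_3\|=R$, and
\[
\Big\|\sum_i\alpha_id_i\Big\|=R-1+\frac{K-1}2\Big(R-\frac1{2R}\Big)=\frac{K-1}2R=\sum_i\beta_i\|d_i\|.
\]
By Theorem~\ref{main}(ii), $x^\star$ is a potential minimizer.

For (ii), let $D=\sqrt{K-1}\ge1$ and $\mu_2=\mu_3=-D^2/2$. Thus $\gamma_i=D^2$ and $c_i=\frac32$ for $i=2,3$. Put $\eta=\sqrt{1-D^{-4}}$ and $W=K(1+D)/D^2$, and choose
\[
x^\star=(1+D,0),\qquad x_{2,3}^\star=(-D^{-2},\mp\eta),\qquad v_1=0,\qquad v_{2,3}=\tfrac12(W,\pm\eta).
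\]
The points $x_2^\star,x_3^\star$ have norm $1$, and $d_i=2v_i-(1/D,0)$ for $i=2,3$. Hence $\sum_i\gamma_iv_i=(D^2W,0)=\sum_iL_id_i$. Moreover,
\[
s:=s_2(v_2)=s_3(v_3)=\frac{W^2+\eta^2}8-\frac W{2D}\ge0,
\]
because $WD=(1+D)(D+1/D)\ge4$. This verifies \eqref{first}.

Since $\eta\le1\le W$, the left-hand side of \eqref{global} is
\[
\tfrac14D^4\big(W^2(t_2+t_3)^2+\eta^2(t_2-t_3)^2\big)\le\tfrac12D^4W^2(t_2^2+t_3^2).
\]
Since $t_i\ge t_i^2$, its right-hand side is at least $KD^2(2s+\|v_2\|^2)(t_2^2+t_3^2)$. Finally, $\eta^2=K(D^2-1)/D^4$ gives $W^2+K\eta^2=2KW/D$, and therefore
\[
K(2s+\|v_2\|^2)=\tfrac12K\big(W^2+\eta^2-2W/D\big)=\tfrac12D^2W^2.
\]
So \eqref{global} holds, and $x^\star$ is a potential minimizer by Theorem~\ref{main}(i).
\end{proof}

The ratio of the two optimal bounds tends to $2$ as $K\to\infty$. Bound (ii) does not depend on the size of the negative curvatures.

\section{Conclusions}

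The possible global minimizers of a sum of smooth functions can be described exactly without any convexity, by working with the largest interpolant of each summand. The description is a single inequality as long as $\sum_i\mu_i\ge0$, and testing it is coNP-hard in general. Our reduction uses ratios $|\mu_i|/L_i$ that grow with $m$, so it does not settle the complexity when $\mu_i\ge-L_i$ for all $i$. Sums of several nonsmooth terms with bounded subgradients are also left for future work.

\begin{thebibliography}{99}

\bibitem{GV} S. Gade and N. H. Vaidya, ``Distributed optimization of convex sum of non-convex functions,'' arXiv:1608.05401, 2016.

\bibitem{KS18} K. Kuwaranancharoen and S. Sundaram, ``On the location of the minimizer of the sum of two strongly convex functions,'' in \emph{IEEE Conference on Decision and Control}, 2018, pp. 1769--1774.

\bibitem{KS23} K. Kuwaranancharoen and S. Sundaram, ``The minimizer of the sum of two strongly convex functions,'' arXiv:2305.13134, 2023.

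\bibitem{ZGH} M. Zamani, F. Glineur, and J. M. Hendrickx, ``On the set of possible minimizers of a sum of convex functions,'' \emph{IEEE Control Systems Letters}, vol. 8, pp. 1871--1876, 2024. Results are numbered as in arXiv:2403.05467.

\bibitem{HR} J. M. Hendrickx and M. G. Rabbat, ``Stability of decentralized gradient descent in open multi-agent systems,'' in \emph{IEEE Conference on Decision and Control}, 2020, pp. 4885--4890.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx, and F. Glineur, ``Smooth strongly convex interpolation and exact worst-case performance of first-order methods,'' \emph{Mathematical Programming}, vol. 161, pp. 307--345, 2017.

\bibitem{ALM} D. Azagra, E. Le Gruyer, and C. Mudarra, ``Kirszbraun's theorem via an explicit formula,'' arXiv:1810.10288, 2018.

\bibitem{D} Y. Drori, ``The exact information-based complexity of smooth convex minimization,'' \emph{Journal of Complexity}, vol. 39, pp. 1--16, 2017.

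\bibitem{DS} Y. Drori and O. Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' in \emph{International Conference on Machine Learning}, 2020, pp. 2658--2667.

\bibitem{RGP} T. Rotaru, F. Glineur, and P. Patrinos, ``Tight convergence rates of the gradient method on smooth hypoconvex functions,'' arXiv:2203.00775, 2022.

\bibitem{MK} K. G. Murty and S. N. Kabadi, ``Some NP-complete problems in quadratic and nonlinear programming,'' \emph{Mathematical Programming}, vol. 39, pp. 117--129, 1987.

\bibitem{MS} T. S. Motzkin and E. G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canadian Journal of Mathematics}, vol. 17, pp. 533--540, 1965.

\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific Journal of Mathematics}, vol. 8, pp. 171--176, 1958.

\end{thebibliography}
\end{document}
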